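# THE PRICE OF FAITHFUL SUBSPACE AGGREGATION: A TIGHT SMALL-STEP ERROR FLOOR FOR PERSONALIZED FEDERATED LORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In personalized federated LoRA, clients share a right factor and keep their left factors. The PERSIA rule chooses the shared factor that best reconstructs the locally trained updates, but its convergence bound has a nonvanishing floor. We determine how far this floor can be lowered by giving up reconstruction accuracy. Call a rule *κ-faithful* if its squared reconstruction error is at most κ times the optimum in every round. Consider plain local gradient descent with a small total step per round, orthonormal broadcasts, gradients bounded by $G$, and left factors bounded by $\rho\le1$. We prove that the best worst-case stationarity floor of a κ-faithful rule is $\Theta(G^2\rho^2/\kappa)$. For each κ, one convex two-client instance prevents every such rule from converging, even if the rule knows the losses. The matching rule clips the singular values of PERSIA's messages, which preserves their size and their invariance to factorization. Its guarantee needs no spectral gap and extends to stochastic gradients, with an extra term that decreases with the number of local steps.

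## 1 INTRODUCTION

Low-Rank Adaptation (LoRA) fine-tunes a frozen layer through a product $BA$ of two thin matrices (Hu et al., 2022). In personalized Federated Learning (FL), FedSA-LoRA (Guo et al., 2025) averages $A$ across clients and leaves each $B_i$ on its client. This average can erase much of what a client has just learned. PERSIA (Anonymous, 2027) replaces it by the rank-$r$ subspace that minimizes the clients' total reconstruction error. Its authors also prove a stationarity bound, whose floor under exact gradients is of order $G^2\rho^2$. Here $G$ bounds the loss gradients and $\rho$ bounds the left factors.

**Challenges.** Aggregation enters that analysis only through the reconstruction error. This suggests that smaller error means better optimization, and that the floor might be an artifact of the proof. However, reconstruction weights a client by the energy of its update, whereas the training objective weights all clients equally. In rank one, to first order, PERSIA turns the shared row by

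$$-\frac{\sum_i\|B_i\|^2\,\nabla_AF_i}{\sum_i\|B_i\|^2}\qquad\text{instead of}\qquad-\frac1N\sum_i\nabla_AF_i, \tag{1}$$

where $F_i$ is the loss of client $i$. A counterexample for PERSIA alone would leave open whether a nearly optimal rule, perhaps one with memory, could cancel this bias. We therefore ask:

*How much reconstruction accuracy must an aggregation rule give up to bring the clients close to a stationary point?*

We answer this up to absolute constants for small steps, exact gradients and orthonormal broadcasts. There are three ideas:

(i) When one client dominates each shared direction, every near-optimal reconstruction lets that client steer the direction.

(ii) Two clients that steer different directions play a game, which can oscillate even when both losses are convex.

(iii) Clipping singular values at $\theta$ equalizes all directions above $\theta$. The remaining directions contribute at most $\theta G$ to the shared gradient.

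**Contributions.** A rule is *κ-faithful* if its squared reconstruction error is within a factor κ of PERSIA's on the same updates. All results concern plain local gradient steps whose step sizes have a small sum in each round. The lower bounds use exact gradients and $\rho\le1$.

- For every $\kappa\ge1$, we construct a convex instance on which all κ-faithful rules with orthonormal broadcasts fail to converge. The private gradients alone have a floor $\Omega(G^2\rho^2/\kappa)$ (Theorem 5.1).
- We give a κ-faithful rule that uses PERSIA's messages. Under PERSIA's assumptions and an orthonormal start, its floor is at most $10\rho^2(G/\sqrt\kappa+\sigma/\sqrt\tau)^2$, for noise level $\sigma$ and $\tau$ local steps (Theorem 4.3).
- We show that normalizing each client's message, a remedy suggested for PERSIA, retains a floor $\Omega(G^2\rho^2)$ (Corollary 5.3).
- On rank-one least squares, we prove the same lower bound for the joint gradient, from every initialization. It covers all bounded runs whose shared factor has norm between $1/2$ and $2$ (Theorem 5.4).

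## 2 RELATED WORK

**Reconstruction-based aggregation.** The closest work is PERSIA (Anonymous, 2027). We take from it the protocol, the reconstruction objective, Gram whitening, rebasing and the assumptions. It proves no lower bound on stationarity. For a single global adapter, Chen et al. (2025) also control convergence through a reconstruction error and propose minimizing it. FedPA-LoRA (Jeon et al., 2026) obtains a vanishing bound for a penalized objective, but it changes local training and does not impose a common factor.

**Objective inconsistency.** Unequal local work (Wang et al., 2020) and client-side preconditioning (Wang et al., 2021) create biases that survive small step sizes. Equation (1) is a bias of this kind, introduced by the server. Charles & Rush (2022) show that local steps can make the server's vector field non-conservative. Wang (2026) determines a minimax trade-off between bias and conditioning for shared spectral filters on quadratics. Our trade-off concerns reconstruction, already appears with one local step, and allows rules with arbitrary memory.

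**Limits of low-rank federated training.** Liu (2026) exhibits quadratics on which locally chosen gradient subspaces stall. Peng et al. (2026) study the worst-case progress of one round of averaged low-rank updates. Both concern a global model. We know of no earlier lower bound on stationarity that covers all approximately optimal aggregation rules.

**Spectral reweighting.** Distributed PCA can average projectors (Fan et al., 2019) or use generalized matrix means (Jou et al., 2024). In federated LoRA, GLoRA (Chen et al., 2026) averages projectors, FedSAIL (Du et al., 2026) normalizes Gram matrices by their trace, and Pokhrel et al. (2026) shrink client spectra. Our rule interpolates between PERSIA and projector averaging. Modifying spectra is thus a familiar device. What we add is the proof that clipping attains the optimal trade-off.

## 3 METHODOLOGY

This section defines the class of rules and the clipped rule. All proofs are in the appendix.

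### 3.1 Faithful aggregation

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{avg}_i$ for the mean over the $N$ clients. The frozen weight is absorbed into the losses $f_i:\mathbb R^{d\times k}\to\mathbb R$. Thus $F_i(A,B)=f_i(BA)$, with $B\in\mathbb R^{d\times r}$ and $A\in\mathbb R^{r\times k}$.

**Personalized protocol.** Client $i$ begins round $t$ with $W_i^t=B_i^tA^t$. It takes $\tau$ steps

$$(A,B)\leftarrow(A-\eta B^\top\hat g,\ B-\eta\hat gA^\top),$$

where $\hat g$ is a stochastic gradient of $f_i$ at $BA$, and obtains $W_i^+=B_i^+A_i^+$. We call $h:=\eta\tau$ the *round step*. A rule then outputs $A^{t+1}$ and all $B_i^{t+1}$. The least possible squared reconstruction error is

$$\mathcal R^t:=\min_{A',\{B_i'\}}\sum_i\|W_i^+-B_i'A'\|^2.$$

**Definition 3.1 (Faithful rules).** A rule is *κ-faithful* if, in every round,

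$$\sum_i\|W_i^+-W_i^{t+1}\|^2\le\kappa\,\mathcal R^t. \tag{2}$$

It is a *subspace rule* if every $A^t$, including $A^0$, has orthonormal rows.

PERSIA with an orthonormal start is a 1-faithful subspace rule. The definition places no limit on information. A rule may use the left factors, the losses, the history and random bits, and it need not choose $B_i^{t+1}$ by least squares.

### 3.2 The clipped rule

**Client-side.** As in PERSIA, client $i$ uploads $Z_i=(B_i^{+\top}B_i^+)^{1/2}A_i^+$. This satisfies $Z_i^\top Z_i=W_i^{+\top}W_i^+$.

**Server-side.** The server sets

$$\theta:=\kappa^{-1/2}\max_i\|Z_i\|_2$$

and replaces each singular value $s$ of each $Z_i$ by $\min\{s,\theta\}$. It stacks the results and broadcasts the top $r$ right singular vectors as the rows of $A^{t+1}$. Ties are broken arbitrarily.

**Client update.** Client $i$ sets $B_i^{t+1}=B_i^+A_i^+(A^{t+1})^\top$.

**Proposition 3.2 (Faithfulness and invariance).** *For every $\kappa\ge1$, the clipped rule is κ-faithful. Up to ties, its subspace depends only on the products $W_i^+$. At $\kappa=1$ it is PERSIA.*

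**Scalability.** Clipping adds one $r\times k$ SVD per client, at a total cost of $O(Nkr^2)$. Communication is unchanged.

## 4 CONVERGENCE ANALYSIS

With $g_i=\nabla f_i(W_i^t)$, we measure private and joint stationarity by

$$\mathcal S_B^t:=\operatorname{avg}_i\|g_i(A^t)^\top\|^2,\qquad \mathcal S^t:=\mathcal S_B^t+\big\|\operatorname{avg}_i(B_i^t)^\top g_i\big\|^2.$$

Measures of this form are standard for partially personalized models (Pillutla et al., 2022). The quantity $\mathcal S$ vanishes exactly at the stationary points of $\operatorname{avg}_if_i(B_iA)$.

The PERSIA analysis uses $\operatorname{avg}_i\|\nabla F_i\|^2\ge\mathcal S$. That measure can be positive at a global optimum, because the clients may disagree about $A$. Its Remark G.9(f) accordingly locates the content of the bound in the private gradient. Lower bounds on $\mathcal S_B$ apply to all three measures.

**Assumption 4.1 (Smoothness and noise).** *Each $\nabla f_i$ is $L$-Lipschitz. Given the past, stochastic gradients are unbiased with variance at most $\sigma^2$.*

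**Assumption 4.2 (Bounded iterates).** *All local and aggregated iterates lie in $\mathcal X=\{(A,B):\|A\|_2\le\rho_A,\ \|B\|_2\le\rho\}$, and $\|\nabla f_i(BA)\|\le G$ on $\mathcal X$.*

The gradient bound only names a constant, since

$$G_\nabla:=\max_i\|\nabla f_i(0)\|+L\rho_A\rho\sqrt r$$

is always a valid choice of $G$. Let $D:=\operatorname{avg}_i\big(f_i(W_i^0)-\min_{\mathcal X}F_i\big)$.

**Theorem 4.3 (Convergence of the clipped rule).** *Let Assumptions 4.1 and 4.2 hold, and let $A^0$ have orthonormal rows. For all $\kappa\ge1$, $\tau\ge1$ and $0<h\le1$, the clipped rule satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal S^t\ \le\ \underbrace{10\rho^2\Big(\frac G{\sqrt\kappa}+\frac\sigma{\sqrt\tau}\Big)^2}_{\text{floor}}+\frac{4D}{hT}+Ch, \tag{3}$$

*where $C$ depends only on $L,G,\sigma,\rho_A,\rho$ and $N$.*

**Discussion.** With $h=T^{-1/2}$, the last two terms are $O(T^{-1/2})$, uniformly in κ and $\tau$. The left factors may be rank deficient, and the stack needs no spectral gap. For comparison, Theorem 4.4 of Anonymous (2027) has floor $2\rho^2G_\nabla\sqrt{G_\nabla^2+\sigma^2}$ for its larger measure, for every $\tau$.

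## 5 LOWER BOUNDS

Gradients are exact in this section, and $c>0$ denotes an absolute constant. A *window* is a set of consecutive rounds.

**Theorem 5.1 (Forced oscillation).** *Let $G>0$, $0<\rho\le1$ and $\kappa\ge1$. There are two convex $O(G/\rho^2)$-smooth losses on $\mathbb R^{2\times3}$, an initial state with $r=2$, and constants $h_0,C_0>0$ with the following property. For every κ-faithful subspace rule, every $\tau\ge1$ and every $0<h\le h_0$:*

*(i) Assumption 4.2 holds with $\rho_A=2$ and the given $\rho$ and $G$.*

*(ii) The sequence $(W_1^t,W_2^t)$ does not converge.*

*(iii) Over every window of at least $C_0/h$ rounds, the mean of $\mathcal S_B^t$ is at least $cG^2\rho^2/\kappa$.*

The instance is chosen before the rule, and boundedness is part of the conclusion.

For fixed $\tau$, define the *floor* of a rule on an instance as

$$\limsup_{h\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\mathbb E\,\mathcal S^t.$$

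Its *worst-case floor* is the supremum over smooth instances and initial states on which its runs satisfy Assumption 4.2, with $\rho_A=2$, for all small $h$. Proposition 3.2 and Theorems 4.3 and 5.1 immediately give our main conclusion.

**Corollary 5.2 (Optimal trade-off).** *For exact gradients, $0<\rho\le1$, $\kappa\ge1$ and any $\tau$, the infimum of the worst-case floor over κ-faithful subspace rules lies between $cG^2\rho^2/\kappa$ and $10\,G^2\rho^2/\kappa$. The same holds with $\mathcal S_B$ in place of $\mathcal S$, and when the losses are required to be convex.*

Remark F.6 of Anonymous (2027) suggests weighting client $i$ by $\|Z_i\|^{-2}$. The two clients in our instance have almost equal norms, so this changes little.

**Corollary 5.3 (Normalization does not remove the floor).** *On the instance of Theorem 5.1 with $\kappa=2$, conclusions (i)–(iii) also hold for PERSIA with client weights $\|Z_i\|^{-2}$.*

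In Theorem 5.1, $G_\nabla$ may exceed $G$ by a factor of order $1/\rho$. The next result is tight in $G_\nabla$ itself. It also allows any initialization and a rescaled shared factor.

**Theorem 5.4 (Least squares).** *Let $L>0$, $0<\rho\le1$, $\kappa\ge1$ and $r=1$. There are two losses $\frac L2\|W-W_i^\star\|^2$ on $\mathbb R^{1\times2}$ and constants $h_0,C_0>0$ such that the following hold for every $\tau$ and every $0<h\le h_0$.*

*(i) Take any run of a κ-faithful rule that stays in $\mathcal X$, with $\rho_A=2$, and has $\|A^t\|\ge1/2$ for all $t$. Over every window of at least $C_0/h$ rounds, the mean of $\mathcal S^t$ is at least $cG_\nabla^2\rho^2/\kappa$.*

*(ii) Every subspace rule that starts from $B_i^0=0$ and rebases by least squares meets these two boundedness conditions.*

## 6 DISCUSSION

**Accuracy has to be paid for in reconstruction.** In the setting of Corollary 5.2, a small floor $\epsilon$ can be guaranteed with $\kappa=O(G^2\rho^2/\epsilon)$, and with no smaller order of κ. In particular, neither a sharper analysis nor a constant-factor relaxation of PERSIA can remove its floor.

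**The small-step regime.** For fixed $\tau$, the step size in PERSIA's convergence theorem gives $h=\Theta(T^{-1/2})$. Our lower bounds therefore apply to it for large $T$. They do not contradict the reported benefits of long local phases. Indeed, if the clients of Theorem 5.4 solve their local problems exactly, PERSIA finds the global optimum in one round.

**Scope.** The lower bounds do not cover changes to the local optimizer or to the frozen weights. They cover error feedback and exploration only when (2) still holds. The floor in (3) is $O(G^2\rho^2/\kappa)$ once $\tau\ge\kappa\sigma^2/G^2$. We do not know whether its noise term is optimal for smaller $\tau$.

## 7 CONCLUSION

Preserving local updates and optimizing the joint objective are competing goals in personalized federated LoRA. For subspace rules with small steps, exact gradients and $\rho\le1$, a reconstruction ratio κ corresponds to a worst-case floor $\Theta(G^2\rho^2/\kappa)$. Clipping the whitened messages attains this trade-off at no extra communication cost.

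## ORGANIZATION OF THE APPENDIX

- **Appendix A** analyzes the local phase and proves Proposition 3.2 and Theorem 4.3.
- **Appendix B** proves Theorem 5.1 and Corollary 5.3.
- **Appendix C** proves Theorem 5.4.

**Conventions.** Constants in $O(\cdot)$ are absolute. Constants in $O_*(\cdot)$ depend only on $L,G,\sigma,\rho_A,\rho,N$ in Appendix A, and may also depend on the instance and κ afterwards. They never depend on $h$, $\tau$, the round or the rule. Auxiliary symbols are local to each appendix.

We use the Eckart–Young theorem (1936): if $P$ projects onto the top $r$ right singular vectors of $M$, then $MP$ is a closest matrix of rank at most $r$ to $M$ in Frobenius norm.

## A PROOFS FOR THE CLIPPED RULE

### A.1 Proof of Proposition 3.2

Let $|W|=(W^\top W)^{1/2}$. Obtain $H_i\in\mathbb R^{k\times k}$ by applying $s\mapsto\min\{s/\theta,1\}$ to the eigenvalues of $|W_i^+|$. If $\theta=0$, all $W_i^+$ vanish and we put $H_i=0$.

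The clipped message has Gram matrix $\theta^2H_i^2$. Hence $P:=(A^{t+1})^\top A^{t+1}$ is a top-$r$ eigenprojector of $\sum_iH_i^2$, and $W_i^{t+1}=W_i^+P$. This proves invariance.

Every singular value is at most $\sqrt\kappa\,\theta$, so

$$\theta^2H_i^2\preceq|W_i^+|^2\preceq\kappa\theta^2H_i^2. \tag{4}$$

By Eckart–Young, applied to the stack of the $W_i^+$, some rank-$r$ projector $P^\star$ attains $\mathcal R^t$. Then

$$\sum_i\|W_i^+(I-P)\|^2\le\kappa\theta^2\sum_i\|H_i(I-P)\|^2\le\kappa\theta^2\sum_i\|H_i(I-P^\star)\|^2\le\kappa\mathcal R^t.$$

At $\kappa=1$, no singular value is changed. □

### A.2 The local phase

Condition on the start of a round and write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. We drop the round and client indices. Thus $W=BA$, $g=\nabla f(W)$, and $(A_s,B_s)$ are the local iterates, with $W_s=B_sA_s$.

**Lemma A.1 (Local expansion).** *Under Assumptions 4.1 and 4.2, for $h\le1$:*

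*(a) $A_s-A$, $B_s-B$ and $W_s-W$ have $L^2$ norm $O_*(h)$ for all $s\le\tau$.*

*(b) $\|A^+-A+hB^\top g\|_{L^2}\le h\rho\sigma/\sqrt\tau+O_*(h^2)$.*

*(c) $\mathbb EW^+=W-h(gA^\top A+BB^\top g)+O_*(h^2)$.*

*Proof.* One step changes either factor by at most $\eta\max\{\rho_A,\rho\}(G+\sigma)$ in $L^2$. Together with $W_s-W=(B_s-B)A_s+B(A_s-A)$, this gives (a).

By (a) and smoothness, $B_s^\top\nabla f(W_s)$ and $\nabla f(W_s)A_s^\top$ differ from $B^\top g$ and $gA^\top$ by $O_*(h)$ in $L^2$. The noise terms are martingale differences. In the update of $A$, their sum has $L^2$ norm at most $\eta\sqrt\tau\rho\sigma$. This gives (b), and also

$$\mathbb EA^+=A-hB^\top g+O_*(h^2),\qquad\mathbb EB^+=B-hgA^\top+O_*(h^2).$$

Now expand $W^+-W=(B^+-B)A+B(A^+-A)+(B^+-B)(A^+-A)$. Bounding the last term by Cauchy–Schwarz gives (c). □

The lemma does not require orthonormal rows. With exact gradients, the same step bound shows by induction that a local phase starting at a fixed distance from the boundary of $\mathcal X$ stays in $\mathcal X$ when $h$ is small.

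For the rest of Appendix A, $A$ has orthonormal rows. Put $\Pi=A^\top A$, $\Pi^\perp=I-\Pi$ and $V=W^\top g=A^\top B^\top g$.

**Lemma A.2 (Motion of the row space).** *Let $Q$ be the orthogonal projector onto the row space of $A^+$. Then*

$$\|Q(I+hV)\Pi^\perp\|_{L^2}\le h\rho\sigma/\sqrt\tau+O_*(h^2).$$

*Proof.* Let $X=A^+-A$, $Y=-hB^\top g$ and $\check A=A+Y\Pi^\perp$. Then $\check AA^\top=I$ and $\check A\check A^\top\succeq I$. Let $\check Q$ be the orthogonal projector onto the row space of $\check A$, which has dimension $r$.

The matrix $M:=(I+hV)\Pi^\perp$ equals $I-A^\top\check A$. Hence $\check AM=0$ and $M=(I-\check Q)M$, so

$$\|QM\|\le(1+h\rho G)\,\|Q(I-\check Q)\|.$$

Since $\operatorname{rank}Q\le r$ and $\check A^\top\check A\succeq\check Q$,

$$\|Q(I-\check Q)\|^2\le r-\operatorname{tr}(Q\check Q)=\|\check Q(I-Q)\|^2\le\|\check A(I-Q)\|^2.$$

Finally, $(I-YA^\top)A^+=\check A+(X-Y)-YA^\top X$ and $A^+(I-Q)=0$. Therefore $\|\check A(I-Q)\|\le\|X-Y\|+h\rho G\|X\|$. Apply Lemma A.1(a,b). □

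### A.3 Proof of Theorem 4.3

Let $\beta=\rho(G/\sqrt\kappa+\sigma/\sqrt\tau)$, and define

$$x_i=H_i\Pi^\perp/h,\qquad y_i=H_i(P-\Pi)/h,\qquad V_i^+=W_i^{+\top}g_i,\qquad v=\operatorname{avg}_iV_i\Pi^\perp.$$

**Step 1: the gradient in the clipped metric.** Write $W_i^+=O_i|W_i^+|$ with $\|O_i\|_2\le1$. Checking each eigenvalue gives $(I-H_i^2)|W_i^+|=\theta H_i(I-H_i^2)$. Thus

$$V_i^+=H_i(H_iV_i^++R_i),\qquad R_i:=\theta(I-H_i^2)O_i^\top g_i.$$

Set $E_i:=R_i+H_i(V_i^+-V_i)+h^{-1}H_i(I+hV_i)\Pi^\perp$. The identity becomes

$$V_i^+=H_i(-x_i+H_iV_i\Pi+E_i). \tag{5}$$

We have $\|R_i\|\le\theta G$ and $\theta\le\kappa^{-1/2}(\rho+\sum_j\|W_j^+-W_j\|)$. Also $H_i=H_iQ_i$ and $\|H_i\|_2\le1$. Lemmas A.1 and A.2 therefore give

$$\|E_i\|_{L^2}\le\beta+O_*(h),\qquad\|x_i\|_{L^2}=O_*(1).$$

Multiplying (5) on the right by $\Pi^\perp$ and averaging gives

$$w:=v+\operatorname{avg}_iH_ix_i=\operatorname{avg}_i(H_iE_i+V_i-V_i^+)\Pi^\perp,\qquad\|w\|_{L^2}\le\beta+O_*(h).$$

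**Step 2: comparison with a gradient step.** If $U=\Pi U$, then $\Pi+hU$ has rank at most $r$. Eckart–Young for the stack of the $H_i$ yields

$$\operatorname{avg}_i\|x_i-y_i\|^2\le\operatorname{avg}_i\|x_i-H_iU\|^2.$$

Taking $U=0$ shows that $\operatorname{avg}_i\|y_i\|^2\le4\operatorname{avg}_i\|x_i\|^2$. Taking $U=-v$, which satisfies $U=\Pi U$, shows that

$$\operatorname{avg}_i\big(\|y_i\|^2-2\langle x_i,y_i\rangle\big)\le2\langle w-v,v\rangle+\|v\|^2\le2\|w\|^2-\tfrac12\|v\|^2. \tag{6}$$

**Step 3: descent.** Decompose

$$W_i^{t+1}-W_i=(W_i^+-W_i)\Pi+W_i^+(P-\Pi).$$

By (4), the last term has norm at most $\sqrt\kappa\,\theta h\|y_i\|\le\rho_A\rho h\|y_i\|$. So the whole increment has mean square $O_*(h^2)$.

For the first term, Lemma A.1(c) gives

$$h^{-1}\mathbb E\langle g_i,(W_i^+-W_i)\Pi\rangle=-\|g_i\Pi\|^2-\|V_i\Pi\|^2+O_*(h). \tag{7}$$

For the second, (5) and Young's inequality give

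$$\begin{aligned}h^{-1}\langle g_i,W_i^+(P-\Pi)\rangle&=\langle-x_i+H_iV_i\Pi+E_i,\ y_i\rangle\\&\le\tfrac12\big(\|y_i\|^2-2\langle x_i,y_i\rangle\big)+\tfrac34\|V_i\Pi\|^2+\tfrac32\|E_i\|^2.\end{aligned} \tag{8}$$

Jensen's inequality gives $\mathcal S^t\le\operatorname{avg}_i(\|g_i\Pi\|^2+\|V_i\Pi\|^2)+\|v\|^2$. Combining this with (6)–(8) and $L$-smoothness,

$$\mathbb E\operatorname{avg}_if_i(W_i^{t+1})\le\operatorname{avg}_if_i(W_i^t)-\tfrac h4\mathcal S^t+\tfrac52h\beta^2+O_*(h^2).$$

Take full expectations, sum over $t<T$ and divide by $hT/4$. □

## B PROOF OF THE OSCILLATION BOUND

We first build a six-dimensional system whose motion survives small adversarial errors. We then show that every faithful rule simulates it. In this appendix and the next, $|\cdot|$ is the Euclidean norm.

### B.1 A robust oscillator

The design combines an unstable spiral with saturation, as in the oscillators of Wilson & Cowan (1972). Let

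$$S_1=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad S_2=S_1^{-1}=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad\phi_i(u)=2u^\top S_iu-3\sqrt{1+u^\top S_iu}.$$

Then $\nabla\phi_i(u)=\lambda_i(u)S_iu$, where $\lambda_i(u)=4-3(1+u^\top S_iu)^{-1/2}\in[1,4)$.

The eigenvalues of $S_i^{-1/2}\nabla^2\phi_iS_i^{-1/2}$ are $\lambda_i(u)$ and $4-3(1+u^\top S_iu)^{-3/2}$. Those of $S_i$ lie in $(1/3,3)$. Hence $I/3\preceq\nabla^2\phi_i\preceq12I$.

For $\xi=(z,u_1,u_2)\in(\mathbb R^2)^3$, define $y\in\mathbb R^2$ and $v=(v_1,v_2)\in\mathbb R^4$ by

$$y_i=(u_i)_i-z_i/2,\qquad v_i=z-\nabla\phi_i(u_i).$$

**Lemma B.1.** *There are a nonempty compact set $\Omega\subset\mathbb R^6$ and absolute constants $n\ge1$ and $\gamma_0,\epsilon_0,c_1,C_1>0$ with the following property. If $0<\gamma\le\gamma_0$, every step*

$$\xi'=\xi+\gamma\big[(y,n^2v_1,n^2v_2)+\zeta\big],\qquad|\zeta|\le\epsilon_0, \tag{9}$$

*maps $\Omega$ into itself. Along any sequence of such steps in $\Omega$, the mean of $|v|$ over a window of at least $C_1/\gamma$ steps is at least $c_1$.*

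*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_1(u_1),\lambda_2(u_2))$ and $J=\begin{pmatrix}1&1\\-1&1\end{pmatrix}$. Row $i$ of $J$ is row $i$ of $S_i^{-1}$. Since $u_i=\lambda_i^{-1}S_i^{-1}(z-v_i)$,

$$\big|y-(\Lambda^{-1}J-I/2)z\big|\le\sqrt2\,|v|. \tag{10}$$

**Invariance.** Take $\Omega=\{a\le|z|\le b,\ |v|\le a/10\}$. It is nonempty and compact because each $\nabla\phi_i$ is a homeomorphism of $\mathbb R^2$. We choose $a$, $b$ and $n$ in this order, using $z^\top Jz=|z|^2$.

- On the face $|z|=a$, we have $\Lambda\to I$ uniformly as $a\to0$. By (10), $z\cdot y\ge(1/2-\sqrt2/10-o(1))a^2$. Fix $a$ so that this is positive.
- On the face $|z|=b$, we have $\Lambda\to4I$ uniformly as $b\to\infty$. Thus $z\cdot y\le(-1/4+o(1))b^2$. Fix $b$ so that this is negative, and let $Y=\max_\Omega|y|$.
- On the face $|v|=a/10$, the derivative of $|v|^2/2$ along the field $(y,n^2v_1,n^2v_2)$ is at most $\sqrt2Y|v|-n^2|v|^2/3$. Fix $n$ so that this is negative.

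By compactness, each of the three smooth constraints has a uniformly inward derivative near its face. It also has uniform slack on the rest of $\Omega$. Taylor's theorem now gives invariance for small $\gamma_0\le1$ and $\epsilon_0$.

**Persistent motion.** If $v=0$ and $y=0$, then (10) gives $(J-\Lambda/2)z=0$. This matrix has determinant $(1-\lambda_1/2)(1-\lambda_2/2)+1\ge1/2$, so $z=0$. Hence $|v|+|y|\ge c_0$ on $\Omega$ for some $c_0>0$.

Since $y$ is linear in $\xi$, a step (9) gives

$$|y'|\le(1-\gamma/2)|y|+\gamma n^2|v|+2\gamma\epsilon_0.$$

Summing over a window of length $T$,

$$\operatorname{mean}|y|\le2n^2\operatorname{mean}|v|+4\epsilon_0+\frac{2Y}{\gamma T}.$$

Take $\epsilon_0\le c_0/16$ and $C_1=8Y/c_0$. Then $\operatorname{mean}|v|\ge c_0/(4n^2+2)=:c_1$. □

### B.2 The instance

Let $\mu=\rho/2$ and $\delta=\varepsilon\mu/\sqrt\kappa$, where $\varepsilon$ is a small absolute constant. No $O(\cdot)$ constant below depends on $\varepsilon$.

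Write $p,q\in\mathbb R^3$ for the rows of $W$. Let $\underline x$ denote the first two coordinates of $x$, and let $\mathbf e_i$ be the $i$th unit vector. Let $\ell$ be the Huber function on $\mathbb R^3$ with $\nabla\ell(x)=x\min\{1,\mu^2/|x|\}$. Define

$$f_i(W)=\frac{\ell(p-\mu\mathbf e_i)}{2n\mu^2}+\frac{\delta^2}{n}\,\phi_i\Big(\frac{n\underline q}\delta\Big)-q_3. \tag{11}$$

The row $p$ makes client $i$ dominant in direction $\mathbf e_i$. The small row $q$ carries the game.

These losses are convex and $O(\rho^{-2})$-smooth. On $\mathcal X$ we have $|q|\le2$, so their gradients have norm at most $26n$. Multiplying the losses by $G/(26n)$ rescales $h$ and multiplies $\mathcal S_B$ by $(G/(26n))^2$. It therefore suffices to treat (11).

Call a state *good* if the row space of $A$ has normal $\nu=(-\delta z,1)$, and the rows $p_i,q_i$ of $W_i$ satisfy

$$\underline p_i=\mu(\mathbf e_i+\delta m_i),\qquad\underline q_i=\delta u_i/n,\qquad|m_i|\le1,\qquad(z,u_1,u_2)\in\Omega.$$

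The third coordinates are determined by orthogonality to $\nu$. We start from any good state.

**Lemma B.2 (Faithful rules simulate the oscillator).** *Choose $\varepsilon$ small, and then $h_0$ small. Suppose a round with $h\le h_0$ starts from a good state and satisfies (2), with orthonormal broadcasts. Then it stays in $\mathcal X$ and ends in a good state. Moreover, $(z,u_1,u_2)$ makes a step (9) with $\gamma=h/n$ and $|\zeta|=O(\varepsilon)$.*

*Proof.* In a good state, $\|B_i\|_2\le\|W_i\|=\mu(1+O(\varepsilon))\le3\rho/4$. So the local phase stays in $\mathcal X$ for small $h$, and Lemma A.1(c) applies.

**Step 1: gradients.** Fix client $i$ and omit its index from $p$ and $q$. We have $|p-\mu\mathbf e_i|=O(\mu\delta)\le\mu^2$, so $\ell$ is in its quadratic region. The rows $g_p,g_q$ of the gradient satisfy

$$\underline{g_p}=\frac{\delta m_i}{2n\mu},\qquad g_p\cdot\nu=\frac{\delta z_i}{2n\mu},\qquad\underline{g_q}=\delta\nabla\phi_i(u_i),\qquad g_q\cdot\nu=-1+O(\delta^2).$$

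For $\Pi=A^\top A$ and any row $x$, we have $\underline{x\Pi}=\underline x+\delta z\,(x\cdot\nu)/|\nu|^2$. Hence

$$\underline{g_p\Pi}=\frac\delta{2n\mu}\big(m_i+O(\delta)\big),\qquad\underline{g_q\Pi}=-\delta v_i+O(\delta^3). \tag{12}$$

The entries of $BB^\top=WW^\top$ are

$$|p|^2=\mu^2(1+O(\delta)),\qquad p\cdot q=\frac{\mu\delta}n\big((u_i)_i+O(\delta)\big),\qquad|q|^2=O(\delta^2).$$

**Step 2: local training.** Up to $O_*(h^2)$, Lemma A.1(c) reads

$$p^+=p-h\big(g_p\Pi+|p|^2g_p+(p\cdot q)g_q\big),\qquad q^+=q-h\big(g_q\Pi+(p\cdot q)g_p+|q|^2g_q\big).$$

For small $h_0$, the remainders are absorbed in the following error terms:

$$\begin{aligned}p^+\cdot\nu&=\gamma\mu\delta\,(y_i+O(\delta)),&\underline p^+&=\underline p-\frac{\gamma\delta}{2\mu}\big((1+|p|^2)m_i+O(\delta)\big),\\q^+\cdot\nu&=O(h\delta^2),&\underline q^+&=\underline q+h\delta v_i+O(h\delta^2).\end{aligned} \tag{13}$$

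**Step 3: the reconstruction budget.** Let $\hat\nu=(-\delta(z+\gamma y),1)$. By (13), for both clients,

$$p_i^+\cdot\hat\nu=O(h\mu\delta^2),\qquad q_i^+\cdot\hat\nu=O(h\delta^2). \tag{14}$$

Projecting all four rows onto the plane $\hat\nu^\perp$ shows that $\sqrt{\mathcal R^t}=O(h\delta^2)$. By (2), aggregation therefore changes each row by at most

$$\sqrt{\kappa\mathcal R^t}=O(\varepsilon h\mu\delta). \tag{15}$$

**Step 4: the new state.** Primes denote values after aggregation. From (13), (15) and $\delta\le\varepsilon$,

$$u_i'=u_i+\gamma\big(n^2v_i+O(\varepsilon)\big),\qquad m_i'=m_i-\frac\gamma{2\mu^2}\big((1+|p_i|^2)m_i+O(\varepsilon)\big).$$

For small $\varepsilon$ and $h_0$, the second relation gives $|m_i'|\le1$. Thus the vectors $\underline p_i'=\mu(\mathbf e_i+O(\delta))$ are linearly independent.

The new shared plane contains $p_1'$ and $p_2'$, so it has a normal of the form $(-\delta z',1)$. By (14) and (15),

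$$\delta\,(z'-z-\gamma y)\cdot\underline p_i'=p_i'\cdot\hat\nu=O(\varepsilon h\mu\delta),\qquad i=1,2.$$

Hence $z'=z+\gamma(y+O(\varepsilon))$. Choose $\varepsilon$ so that $|\zeta|\le\epsilon_0$, and take $h_0\le n\gamma_0$. Lemma B.1 then keeps the new point in $\Omega$. □

### B.3 Proofs of Theorem 5.1 and Corollary 5.3

By induction, every state is good. This proves (i).

Lemma B.1 gives $|v|\ge c_1$ in infinitely many rounds. For small $\varepsilon$, the pair $(u_1,u_2)$ moves by at least $\gamma c_1/2$ in each of them. This proves (ii).

By (12), $\sqrt{2\mathcal S_B^t}\ge\delta(|v|-O(\delta^2))$. Over a window of at least $nC_1/h$ rounds, Lemma B.1 and Jensen's inequality give

$$\operatorname{mean}\mathcal S_B^t\ge\frac{c_1^2\delta^2}8=\frac{c_1^2\varepsilon^2}{32}\cdot\frac{\rho^2}\kappa.$$

After rescaling the losses, this proves (iii).

For Corollary 5.3, consider a round that starts from a good state. For small $h_0$, both clients have $\|Z_i\|=\|W_i^+\|=\mu(1+O(\varepsilon))$. Their weights therefore differ by a factor of at most 2. A minimizer of the weighted error then satisfies (2) with $\kappa=2$. Lemma B.2 applies to this round, and the same induction goes through. □

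## C PROOF OF THEOREM 5.4

By rescaling, assume $L=1$. Let $\mu=\rho/5$ and $\delta=\varepsilon/\sqrt\kappa$, where $\varepsilon\le1/2$ is a small absolute constant. Set

$$W_i^\star=\mu M_i,\qquad M_1=(2,-\delta),\qquad M_2=(2\delta,1).$$

Then $G_\nabla\le3\rho$, so it suffices to prove a lower bound $\Omega(\mu^4\delta^2)$. We construct a bounded function that must increase whenever the state is nearly stationary.

**Step 1: nearly stationary states.** Write

$$A=\alpha(\cos\varphi,\sin\varphi),\qquad W_i=\mu w_i(\cos\varphi,\sin\varphi),$$

where $\alpha\in[1/2,2]$ and $|w_i|\le10$. Let $m_i=M_i\cdot(\cos\varphi,\sin\varphi)$, and let $m_i'$ be its derivative in $\varphi$. In the frame rotated by $\varphi$, the gradient is $g_i=\mu(w_i-m_i,-m_i')$. Consequently

$$\mathcal S\ge\mu^4s^2/16,\qquad s:=\big(\mu^{-2}|w-m|^2+(w\cdot m')^2\big)^{1/2}. \tag{16}$$

Direct calculation gives

$$|m|^2=(1+\delta^2)(1+3\cos^2\varphi),\qquad m\cdot m'=-3(1+\delta^2)\sin\varphi\cos\varphi.$$

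Since $m\cdot m'=O(s)$, the angle $\varphi$ is within $O(s)$ of a multiple of $\pi/2$. After changing the signs of both factors if necessary, one of the following holds up to $O(s)$:

$$\begin{aligned}&\varphi=0,&&w=(2,2\delta),&&m'=(-\delta,1);\\&\varphi=\pi/2,&&w=(-\delta,1),&&m'=(-2,-2\delta).\end{aligned} \tag{17}$$

In either case, one client $l$ has $w_l=O(\delta+s)$. The other client $j$ has $m_j'=O(\delta+s)$.

**Step 2: one round.** Put $\gamma=h\mu^2$. In the rotated frame, Lemma A.1(c) gives

$$W_i^+/\mu=\big(w_i+O(h),\ \gamma\alpha^{-2}w_i^2m_i'\big)+O_*(h^2). \tag{18}$$

Projecting both rows onto the line spanned by $(1,\gamma\alpha^{-2}w_jm_j')$ shows that

$$\sqrt{\mathcal R^t}/\mu\le\gamma\alpha^{-2}|w_l|\,|w_lm_l'-w_jm_j'|+O_*(h^2).$$

By (2), aggregation changes (18) by at most

$$O\big(\gamma\sqrt\kappa(\delta^2+s^2)\big)+O_*(h^2). \tag{19}$$

Since $s=O_*(1)$, the total change in a round is $O_*(h)$.

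**Step 3: a test function.** Identify rows with complex numbers and let $\zeta=(W_1^2+W_2^2)/\mu^2$. At the start of a round, $|\zeta|=|w|^2$ and $\arg\zeta=2\varphi$. Fix a smooth function $\Psi:\mathbb C\to[-1,1]$ that equals $-\sin(2\arg\zeta)$ for $|\zeta|\ge1/4$.

Suppose that $|w|\ge1/2$. The first coordinates in (18) do not change $\arg\zeta$ to first order. By Taylor's theorem, up to an error of the form (19), the change of $\Psi$ in the round is

$$-4\gamma\alpha^{-2}\cos(4\varphi)\,\frac{\sum_iw_i^3m_i'}{|w|^2}.$$

At both points in (17), $\cos4\varphi=1$ and the fraction equals $-2\delta(1-\delta^2)/(1+\delta^2)\le-\delta$. The product of these two quantities is Lipschitz in $(\varphi,w,m')$ on the range considered, and $4\alpha^{-2}\in[1,16]$. So, for an absolute constant $C\ge1$,

$$\Psi^{t+1}-\Psi^t\ge\gamma\big(\delta-Cs-C\sqrt\kappa(\delta^2+s^2)\big)-O_*(h^2). \tag{20}$$

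If $|w|<1/2$, then $|w-m|\ge1/2$. Hence $s\ge1$ and $h\le4\gamma s^2$. By (18) and (19), the change of $\Psi$ is then $O(\gamma\sqrt\kappa s^2)+O_*(h^2)$ in absolute value. Thus (20) holds in this case too, after enlarging $C$.

**Step 4: averaging.** Let $\bar s$ be the root mean square of $s$ over a window of length $T$. Summing (20) gives

$$C\bar s+C\sqrt\kappa\,\bar s^2\ge\delta(1-C\varepsilon)-\frac2{\gamma T}-O_*(h).$$

Take $\varepsilon=1/(4C)$. Then choose $h_0$ and $C_0$ so that the right side is at least $\delta/2$. Either $\bar s\ge\delta$, or $\sqrt\kappa\,\bar s\le1$ and so $\bar s\ge\delta/(4C)$. With (16), this proves (i).

**Step 5: boundedness.** Suppose that $A$ is a unit row and $\|W_i\|\le4\mu$. For small $h$, the local phase stays in $\mathcal X$. Lemma A.1(c) gives

$$\|W_i^+\|^2=\|W_i\|^2-2h(1+\|W_i\|^2)\langle W_i,W_i-\mu M_i\rangle+O_*(h^2).$$

Since $|M_i|<5/2$, the norm decreases for small $h$ if it starts in $[3\mu,4\mu]$. If it starts below $3\mu$, it stays below $4\mu$. Least-squares rebasing is a projection and cannot increase it. Induction from $W_i^0=0$ proves (ii). □
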